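\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Misleading $Q$-Learning with Falsified Costs:\\
A Short Proof Without ODEs or Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Misleading $Q$-Learning with Falsified Costs}
\institute{}
\maketitle

\begin{abstract}
Huang and Zhu showed that a $Q$-learning agent fed with falsified costs learns
an adversary's target policy exactly when those costs satisfy an explicit system
of strict linear inequalities. This paper proves their theorem in about a page,
including the almost sure convergence of the algorithm. The proof follows one
convex polynomial, which the Bellman operator shrinks by a factor of two. A
telescoping sum shows that the square of this polynomial has finite total
variation along almost every run. No ODE, martingale convergence theorem or
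stochastic approximation theorem is needed. The other two theorems of Huang and
Zhu follow in a few lines, and their water reservoir model serves as an
illustration.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent judges its actions by the cost signals it
receives. An adversary who can rewrite these signals can therefore steer the
agent without touching the system it controls. To assess this threat, one needs
to know which falsifications lead to which policies.

Huang and Zhu \cite{HZ} settled the question for $Q$-learning under stealthy
attacks. Their main result \cite[Theorem~2]{HZ} gives linear inequalities on the
falsified cost that are necessary and sufficient for the learned $Q$-factors to
select a target policy. It has an algebraic part, which locates the solution of
the falsified Bellman equation, and a probabilistic part, which says that the
algorithm finds this solution. Nearly all the difficulty lies in the second
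part, for which \cite{HZ} refers to the ODE method of stochastic approximation.

In this paper, we prove both parts directly, under the same hypotheses. Our
contributions are the following:
\begin{enumerate}
\item We prove almost sure convergence without importing any probabilistic limit
theorem. Beyond taking expectations, we use only that a series of nonnegative
random variables with summable means is almost surely finite. This is where the
simplification over earlier proofs lies.
\item We deduce both directions of the main theorem at once from a classical
uniqueness argument. The derivative computation and the bijection between costs
and $Q$-factors, on which the proof in \cite{HZ} draws, are not needed.
\item We recover the other two theorems of \cite{HZ}. For attacks confined to a
subset of the states, we prove necessity as well as sufficiency.
\end{enumerate}

\subsection{Related Works}

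The convergence of $Q$-learning is due to Watkins and Dayan \cite{WD}, with
general treatments in \cite{Tsi,JJS}. Every proof known to us combines a device
that exploits the contraction with a separate almost sure limit theorem.
Table~\ref{tab} lists the route taken in \cite{HZ} and the simplest later ones
we know. Wainwright's comparison with an averaged noise sequence \cite{Wai} is
also short, but to yield almost sure convergence it needs a strong law for that
sequence. Several of these works cover asynchronous updates, which we do not
treat. Their arguments still call on the limit theorem when restricted to the
synchronous recursion of \cite{HZ}.

\begin{table}
\centering\small
\caption{Ingredients of proofs that $Q$-learning converges almost surely.}
\label{tab}
\begin{tabular}{p{0.28\textwidth}p{0.33\textwidth}p{0.34\textwidth}}
\hline
Proof & Device & Imported limit theorem\\
\hline
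Huang and Zhu \cite{HZ} & limiting ODE & ODE approximation and stability
\cite{Bor,BM}\\
Regehr and Ayoub \cite{RA} & auxiliary action-replay process & Robbins--Monro\\
Belomestny et al.\ \cite{Bel} & auxiliary noise recursion & martingale
convergence\\
Zhang \cite{Zha} & smoothness of $\Vert\cdot\Vert_p^2$ & Robbins--Siegmund\\
This paper & a convex polynomial & none\\
\hline
\end{tabular}
\end{table}

The closest works use Lyapunov functions. The $\ell_p$ norms play this role in
\cite[Chapter~10]{Bor}, and Chen et al.\ \cite{CMSS} derive drift inequalities
for smoothed norms. Zhang \cite{Zha} uses the squared $\ell_p$ norm with $p$
large and concludes by the Robbins--Siegmund theorem. The even-power polynomial
that we use appears in \cite{Poly} as a Lyapunov function for the limiting ODE.
We apply it to the iterates themselves, whose boundedness is well known
\cite{Gos}.

Our last step is a discrete form of Barb\u{a}lat's lemma. Such statements are
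familiar in optimization \cite{AIS}, and Orabona \cite{Ora} uses one to obtain
almost sure convergence for stochastic gradient descent from a bound in
expectation. The idea of proving it by passing to a higher power comes from
Tao's continuous-time argument \cite{Tao}. Thus each ingredient has a precedent.
What we add is their combination into a proof for $Q$-learning in which one line
of algebra replaces the limit theorem.

The algebraic part is the strict form of the stopping test of policy iteration
\cite{How}. Ng and Russell \cite{NR} used that test to describe the rewards for
which a given policy is optimal. We claim no novelty for this step.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:ana} contains all the
proofs. Section~\ref{sec:ex} works through an example, and
Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

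\subsection{Preliminaries}

We work with a Markov decision process that has states
$\mathcal S=\{1,\dots,S\}$, a set $\mathcal A$ of $A$ actions, transition
probabilities $p(i,j,a)$, a true cost $c\in\R^{S\times A}$ and a discount factor
$\beta\in(0,1)$. A policy is a map $w:\mathcal S\to\mathcal A$. The $Q$-factors
that select $w$ form the open set
\[
\mathcal V_w=\{Q\in\R^{S\times A}: Q(i,w(i))<Q(i,a)
\text{ for all } i\in\mathcal S,\ a\ne w(i)\}.
\]

\subsubsection{Notations}
We write $\Vert\cdot\Vert$ for the largest absolute entry of a vector or matrix,
$\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\mathbf 1_i$
for the $i$th unit vector of $\R^S$. The column vector $P_{ia}$ has entries
$p(i,j,a)$, $j\in\mathcal S$. The matrix $P_w$ has $i$th row $P_{iw(i)}^T$. For
$Q\in\R^{S\times A}$, the vector $Q_w$ has entries $Q(i,w(i))$. The matrix
$I-\beta P_w$ is invertible because $\Vert\beta P_wx\Vert\le\beta\Vert x\Vert$
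for all $x$.

\subsection{$Q$-Learning under Stealthy Attacks}

In a stealthy attack \cite{HZ}, the reported cost depends only on the current
state and action. Such an attack is therefore an arbitrary matrix
$\tilde c\in\R^{S\times A}$. Starting from any fixed $Q_0\in\R^{S\times A}$, the
agent computes
\begin{equation}\label{eq:QL}
\begin{aligned}
Q_{n+1}&=Q_n+\alpha_n(Y_n-Q_n),\\
Y_n(i,a)&=\tilde c(i,a)+\beta\min_b Q_n(\Psi_{n+1}(i,a),b).
\end{aligned}
\end{equation}
Here $\Psi_{n+1}(i,a)$ is drawn from $p(i,\cdot,a)$ independently of the earlier
rounds. As in \cite{HZ}, the stepsizes are any numbers with
\begin{equation}\label{eq:steps}
0<\alpha_n\le1,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty.
\end{equation}
An adversary with target policy $w^\dagger$ succeeds if $Q_n$ converges to a
point of $\mathcal V_{w^\dagger}$.

The mean of $Y_n$ given $Q_n$ is $\tilde F(Q_n)$, where
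\[
\tilde F(Q)(i,a)=\tilde c(i,a)+\beta\sum_j p(i,j,a)\min_b Q(j,b).
\]
Since $|\min_bQ(j,b)-\min_bQ'(j,b)|\le\Vert Q-Q'\Vert$, we have
\begin{equation}\label{eq:contr}
\Vert\tilde F(Q)-\tilde F(Q')\Vert\le\beta\Vert Q-Q'\Vert.
\end{equation}
By Banach's theorem, a contraction of $\R^{S\times A}$ has exactly one fixed
point. We denote that of $\tilde F$ by $\tilde Q^*$.

\section{Analysis of $Q$-Learning under Stealthy Attacks}\label{sec:ana}

\subsection{Convergence of the Iterates}

We first show that $\tilde Q^*$ is what the agent learns.

\begin{lemma}\label{lem:conv}
Under \eqref{eq:steps}, the iterates \eqref{eq:QL} converge to $\tilde Q^*$
almost surely.
\end{lemma}

\begin{proof}
Choose an even integer $m\ge2$ with $SA\beta^m\le\frac12$, and let
\[
U(Q)=\sum_{i,a}\big(Q(i,a)-\tilde Q^*(i,a)\big)^m .
\]
By \eqref{eq:contr},
$U(\tilde F(Q))\le SA\beta^m\Vert Q-\tilde Q^*\Vert^m\le\frac12U(Q)$. The
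polynomial $U$ is convex, so it lies above its tangent planes, and
\begin{equation}\label{eq:drift}
\langle\nabla U(Q),\tilde F(Q)-Q\rangle\le U(\tilde F(Q))-U(Q)\le-\tfrac12U(Q).
\end{equation}

Put $r=\max\{\Vert Q_0\Vert,\Vert\tilde c\Vert/(1-\beta)\}$. If
$\Vert Q_n\Vert\le r$, then $\Vert Y_n\Vert\le\Vert\tilde c\Vert+\beta r\le r$,
and $Q_{n+1}$ lies on the segment from $Q_n$ to $Y_n$. So all $Q_n$ and $Y_n$
stay in the cube $\Vert Q\Vert\le r$, where the first and second derivatives of
$U$ are bounded. Write $U_n=U(Q_n)\ge0$. Taylor's formula gives a nonrandom
constant $C$ such that, for all $n$,
\begin{align}
|U_{n+1}-U_n|&\le C\alpha_n,\label{eq:first}\\
U_{n+1}-U_n&\le\alpha_n\langle\nabla U(Q_n),Y_n-Q_n\rangle+C\alpha_n^2.
\label{eq:second}
\end{align}

Take expectations in \eqref{eq:second}. Since $Y_n$ has mean $\tilde F(Q_n)$
given $Q_n$, inequality \eqref{eq:drift} yields
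$\frac12\alpha_n\E U_n\le\E U_n-\E U_{n+1}+C\alpha_n^2$. Summing over $n$ gives
\[
\E\sum_n\alpha_nU_n\le2U_0+2C\sum_n\alpha_n^2<\infty .
\]
Hence $\sum_n\alpha_nU_n<\infty$ on almost every run. Fix such a run. By
\eqref{eq:first},
\begin{equation}\label{eq:square}
\sum_n|U_{n+1}^2-U_n^2|\le\sum_nC\alpha_n(2U_n+C\alpha_n)<\infty .
\end{equation}
So $U_n^2$ converges, and therefore so does $U_n$. The limit is $0$, because
$\sum_n\alpha_nU_n<\infty$ while $\sum_n\alpha_n=\infty$. Finally,
$\Vert Q_n-\tilde Q^*\Vert^m\le U_n\to0$. \qed
\end{proof}

\begin{remark}
The bounds $C\alpha_n$ on the increments of $U_n$ are not summable, and this is
the point at which a Lyapunov proof usually invokes a supermartingale theorem.
Squaring multiplies each increment by about $2U_n$, which produces the series
that has just been shown to converge.
\end{remark}

\subsection{Which Falsified Costs Produce the Target Policy}

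It remains to decide when the limit lies in $\mathcal V_{w^\dagger}$. The
following is the main theorem.

\begin{theorem}[Huang and Zhu {\cite[Theorem~2]{HZ}}]\label{thm:main}
Let $\tilde c\in\R^{S\times A}$, let $w^\dagger$ be a policy, and assume
\eqref{eq:steps}. The iterates \eqref{eq:QL} converge almost surely, and their
limit belongs to $\mathcal V_{w^\dagger}$ if and only if
\begin{equation}\label{eq:cond}
\tilde c(i,a)>(\mathbf 1_i-\beta P_{ia})^T(I-\beta P_{w^\dagger})^{-1}
\tilde c_{w^\dagger}
\quad\text{for all } i\in\mathcal S,\ a\ne w^\dagger(i).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:conv}, the limit is $\tilde Q^*$, the only solution of
$Q=\tilde F(Q)$. Put $v=(I-\beta P_{w^\dagger})^{-1}\tilde c_{w^\dagger}$ and
consider the linear system
\begin{equation}\label{eq:lin}
Q(i,a)=\tilde c(i,a)+\beta P_{ia}^TQ_{w^\dagger},
\qquad i\in\mathcal S,\ a\in\mathcal A .
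\end{equation}
The equations with $a=w^\dagger(i)$ say that $Q_{w^\dagger}=v$, and the others
then prescribe the remaining entries. So \eqref{eq:lin} has exactly one solution
$Q^\dagger$. Condition \eqref{eq:cond} reads
$\tilde c(i,a)+\beta P_{ia}^Tv>v(i)$ for $a\ne w^\dagger(i)$, that is,
$Q^\dagger\in\mathcal V_{w^\dagger}$.

For $Q\in\mathcal V_{w^\dagger}$ we have $\min_bQ(j,b)=Q(j,w^\dagger(j))$, so on
this set \eqref{eq:lin} and $Q=\tilde F(Q)$ are the same equation. If either of
$Q^\dagger$ and $\tilde Q^*$ lies in $\mathcal V_{w^\dagger}$, it therefore
solves both equations, and by uniqueness it equals the other. \qed
\end{proof}

This completes the proof of the main result. The two corollaries below are not
used in it. They contain Theorems~1 and~3 of \cite{HZ}, and the first is proved
as it is there.

\begin{corollary}
Let $Q^*$ be the $Q$-factors learned from the true cost $c$. Then
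$\Vert\tilde Q^*-Q^*\Vert\le\Vert\tilde c-c\Vert/(1-\beta)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:conv}, applied to $c$, gives $\tilde F(Q^*)=Q^*+\tilde c-c$. By
\eqref{eq:contr},
$\Vert\tilde Q^*-Q^*\Vert\le\beta\Vert\tilde Q^*-Q^*\Vert+\Vert\tilde c-c\Vert$.
\qed
\end{proof}

Now suppose that costs can be altered only at the states in
$\mathcal S'\subset\mathcal S$. Let $H$ have one row for each pair $(i,a)$ with
$i\notin\mathcal S'$ and $a\ne w^\dagger(i)$, namely
$(\mathbf 1_i-\beta P_{ia})^T(I-\beta P_{w^\dagger})^{-1}$ restricted to the
columns in $\mathcal S'$.

\begin{corollary}
An adversary confined to $\mathcal S'$ can succeed for every true cost if and
only if there is a vector $x$ with $Hx<0$ in every component.
\end{corollary}

\begin{proof}
Write \eqref{eq:cond} as $g(\tilde c)>0$, where the linear map $g$ is the left
side minus the right side. Let $h\in\R^{S\times A}$ vanish at the states outside
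$\mathcal S'$, and let $x$ be the restriction of $h_{w^\dagger}$ to
$\mathcal S'$. The components of $g(h)$ with $i\notin\mathcal S'$ form the vector
$-Hx$. So success for $c=0$ gives $Hx<0$.

Conversely, given such an $x$, choose the free entries $h(i,a)$, with
$i\in\mathcal S'$ and $a\ne w^\dagger(i)$, so large that $g(h)>0$. For any $c$,
we then have $g(c+th)=g(c)+t\,g(h)>0$ once $t$ is large. \qed
\end{proof}

\begin{remark}
The scaling by $t$ comes from \cite{HZ}, where sufficiency is proved and
necessity is only indicated in a remark.
\end{remark}

\section{Numerical Example}\label{sec:ex}

The reservoir model of \cite{HZ} has three water levels, a valve that is either
shut ($a_1$) or open ($a_2$), and $\beta=0.8$. The transition matrices of the two
actions are
\[
\begin{bmatrix}1&0&0\\0.6&0.4&0\\0.1&0.5&0.4\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0.3&0.7&0\\0.1&0.2&0.7\\0&0&1\end{bmatrix}.
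\]
Since $6\cdot0.8^{12}<\frac12$, the degree $m=12$ suffices in
Lemma~\ref{lem:conv}. Take the target $w^\dagger=(a_1,a_2,a_2)$ and
$\tilde c_{w^\dagger}=(3,2,1)^T$. Then $v=(15,50/7,5)^T$, and the solution of
\eqref{eq:lin} is
\[
Q^\dagger=\begin{bmatrix}
15&\ \tilde c(1,a_2)+38/5\\
\tilde c(2,a_1)+332/35&50/7\\
\tilde c(3,a_1)+198/35&5
\end{bmatrix}.
\]
Comparing the two entries in each row shows that the attack succeeds exactly
when $\tilde c(1,a_2)>37/5$, $\tilde c(2,a_1)>-82/35$ and
$\tilde c(3,a_1)>-23/35$. In that case the agent learns $Q^\dagger$.

\section{Conclusion and Future Work}\label{sec:con}

We have proved Huang and Zhu's characterization of successful cost
falsifications, together with the convergence it rests on, from Banach's theorem,
calculus for one convex polynomial and a telescoping sum. Inequality
\eqref{eq:square} takes the place of the limit theorems in earlier proofs. The
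argument uses the fact that all entries in \eqref{eq:QL} share one stepsize. It
would be of interest to find an equally short treatment of asynchronous updates
in which the adversary also influences the pairs that are visited.

\end{document}
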